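# Tight Minimax Borda Regret for Bilinear Dueling Bandits: Rank and Worst-Case Curvature Drop Out of the Leading Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee et al. (2026a) introduced bilinear dueling bandits as an application of their estimator `GL-LowPopArt`, and left open how far their Borda regret bound can be improved. We answer this for the logistic link. With $K$ arms in dimension $d$, the leading term of the minimax regret is $(\kappa_\star^B d\min\{d,\log K\})^{1/3}T^{2/3}$ up to logarithms, where $\kappa_\star^B$ is the average curvature at the Borda winner. The lower bound holds at rank two and the upper bound at every rank. For bounded logits, this improves the best feature-based bounds by a factor $d^{1/3}$. The worst-case curvature $\kappa_\star$ costs only an additive $\min\{\sqrt{KT},1/\kappa_\star\}$, which is tight up to factors polynomial in $d$ and $\log T$. Finally, unlike in logistic bandits, no policy can adapt to an unknown $\kappa_\star^B$.

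## 1 INTRODUCTION

Pairwise preferences are often intransitive. The bilinear model of Zhang et al. (2025) accommodates this using only one feature vector per item. Its parameter is a matrix, so a natural way to find the best item is to estimate that matrix first. We show that this asks for more information than the task needs, and we determine how much is needed.

**Problem Setting.** The learner knows a finite arm-set $\mathcal A$ in the unit ball of $\mathbb R^d$. In round $t\in[T]$ it chooses $\phi_t,\phi_t'\in\mathcal A$ and observes
$$y_t\sim\mathrm{Ber}\big(\mu(\phi_t^\top\Theta_\star\phi_t')\big),\qquad \mu(z)=(1+e^{-z})^{-1},$$
where $\Theta_\star$ is unknown and skew-symmetric. Let $\rho=\mathrm{Unif}(\mathcal A)$. The Borda score is $B(\phi)=\mathbb E_{\psi\sim\rho}\,\mu(\phi^\top\Theta_\star\psi)$, a Borda winner $\phi_\star$ maximizes it, and
$$\mathrm{Reg}(T)=\sum_{t=1}^T\Big\{B(\phi_\star)-\tfrac12B(\phi_t)-\tfrac12B(\phi_t')\Big\}.$$
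The relevant curvatures are
$$\kappa^B(\phi)=\mathbb E_{\psi\sim\rho}\,\dot\mu(\phi^\top\Theta_\star\psi),\qquad \kappa_\star^B=\kappa^B(\phi_\star),\qquad \kappa_\star=\min_{\phi,\psi\in\mathcal A}\dot\mu(\phi^\top\Theta_\star\psi).$$
If there are several winners, we take one with the smallest $\kappa^B$.

For $0\le\kappa\le v\le1/4$, let $\mathfrak R_T=\mathfrak R_T(d,K,v,\kappa)$ be the minimax expected regret over instances with $|\mathcal A|\le K$, $\kappa_\star^B\le v$ and $\kappa_\star\ge\kappa$. We write $\ell=\min\{d,\log K\}$.

**Related Works.** Without features, the minimax Borda regret is of order $K^{1/3}T^{2/3}$ up to logarithms (Saha et al., 2021). Wu et al. (2024) treat features attached to pairs of arms, which covers our model in dimension $\binom d2$.

Lee et al. (2026a, Theorem 5.1) exploit the matrix structure and state the bound $\mathrm{GL}_{\min}^{1/3}(\kappa_\star^BT)^{2/3}$ up to logarithms, where $\mathrm{GL}_{\min}$ is their optimal design value. Its instantiations scale with $((\kappa_\star^B)^2/\kappa_\star)^{1/3}$. Their Appendix L.2 asks for a tight lower bound, and whether this ratio is fundamental. Later work on the same model studies regularized best-response regret (Lee et al., 2026b). We know of no earlier answer to either question.

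Our estimator uses the classical one-step correction (Bickel et al., 1993), which Frauen et al. (2026) and Li et al. (2026) apply to ranking from preference data. It also uses curvature-weighted designs (Jun et al., 2021) and variance penalization (Maurer and Pontil, 2009). The new ingredients are a design chosen separately for each opponent and curvature level, and a bias bound that needs no lower bound on curvature.

**Main Contributions.**

- We propose `OD-ETC`, whose regret has leading term $(\kappa_\star^Bd\ell)^{1/3}T^{2/3}$ for every rank and every $\kappa_\star$. Hence the ratio $(\kappa_\star^B)^2/\kappa_\star$ is not fundamental. (Section 3)
- We prove a **matching lower bound at rank two**, so low rank cannot improve this term. (Theorem 4.1)
- We show that flat comparisons **do cost an additive term** $\min\{\sqrt{KT},1/\kappa_\star\}$. In polylogarithmic dimension this determines the minimax rate jointly in $T,K,v,\kappa$. (Theorem 4.2, Corollary 5.1)
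- We prove that **adaptation to $\kappa_\star^B$ is impossible**, and that `OD-ETC` attains the resulting trade-off on the hard arm-set. (Theorem 4.3)

## 2 TECHNICAL PRELIMINARIES

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. The subscript $\log$ also hides powers of $\log T$.

**Assumptions.** We take $d,K\ge2$ and $T\ge3$. We assume no bound on the rank or norm of $\Theta_\star$, and no coverage condition on $\mathcal A$.

We use three tools.

**G-optimal designs.** For finitely many vectors $b_x\in\mathbb R^d$, there is a distribution $\pi$ such that $M=\mathbb E_\pi b_xb_x^\top$ has range $\mathrm{span}\{b_x\}$ and $\max_xb_x^\top M^\dagger b_x\le d$ (Kiefer and Wolfowitz, 1960). Thus $c(\phi,x):=b_\phi^\top M^\dagger b_x$ satisfies
$$\mathbb E_{x\sim\pi}[c(\phi,x)b_x]=b_\phi,\qquad \mathbb E_{x\sim\pi}c(\phi,x)^2\le d,\qquad |c(\phi,x)|\le d.\tag{1}$$
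By Cauchy–Schwarz, for every $u\in\mathbb R^d$,
$$\langle b_\phi,u\rangle^2\le d\,\mathbb E_{x\sim\pi}\langle b_x,u\rangle^2.\tag{2}$$
We write $\pi_G,c_G$ for the case $b_x=x$, $x\in\mathcal A$.

**Pilot estimates.** Let $q$ be a distribution on $\mathcal A^2$. Take a maximal set $\mathcal N$ of skew-symmetric matrices whose win probabilities are $T^{-2}$-separated in $L_1(q)$. The routine $\mathrm{Pilot}(q)$ plays $N$ i.i.d. duels from $q$ and returns a maximizer of the likelihood over $\mathcal N$.

**Candidate arms.** If $|\mathcal A|\le T$, let $\mathcal C=\mathcal A$. Otherwise let $\mathcal C$ be a maximal $T^{-2}$-separated subset of $\mathcal A$ in the norm with unit ball $\mathrm{conv}(\pm\mathcal A)$. A volume comparison gives $\log|\mathcal C|\lesssim\ell\log T$.

If $|\mathcal A|\le T$ or $\kappa_\star\ge1/T$, then some $\phi^\circ\in\mathcal C$ satisfies
$$B(\phi^\circ)\ge B(\phi_\star)-1/T,\qquad \kappa^B(\phi^\circ)\le e\kappa_\star^B.\tag{3}$$
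Indeed, in the second case all logits are at most $\log T$ in absolute value. The logits of the point of $\mathcal C$ nearest to $\phi_\star$ are then within $1/T$ of those of $\phi_\star$, and $\log\dot\mu$ is $1$-Lipschitz.

## 3 `OD-ETC`: AN OPPONENT-WISE DEBIASED POLICY

### 3.1 Overview of `OD-ETC`

Against a fixed opponent $\psi$, the duels follow a logistic model with the $d$-dimensional parameter $\Theta_\star\psi$. The Borda score averages over opponents, so errors made for different opponents can cancel. Our design exploits this.

**Definition 3.1 (Layered design).** Let $J=\lceil\log_2T\rceil$. Given $\Theta$, define for $\psi\in\mathcal A$ and $j\in[J]$ the layer
$$\mathcal A_j(\psi)=\{x\in\mathcal A:\ 2^{-j-1}<\dot\mu(x^\top\Theta\psi)\le2^{-j}\}.$$
Let $\pi_{j,\psi}$ and $c_{j,\psi}$ be as in (1) for the vectors $b_x=\dot\mu(x^\top\Theta\psi)\,x$, $x\in\mathcal A_j(\psi)$. The design $q[\Theta]$ draws $\psi\sim\rho$, $j\sim\mathrm{Unif}[J]$ and $x\sim\pi_{j,\psi}$, and plays $(x,\psi)$. If the layer is empty, it sets $x=\psi$.

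**Algorithm 1: `OD-ETC`** (Opponent-wise Debiased Explore-Then-Commit), with input $N\le T/3$.

*Stage I: pilot estimation.*

1. Set $q_0=\frac12\rho\otimes\rho+\frac12\pi_G\otimes\pi_G$ and $\Theta_0=\mathrm{Pilot}(q_0)$.
2. Set $q_1=\frac12q_0+\frac12q[\Theta_0]$ and $\Theta_1=\mathrm{Pilot}(q_1)$.

*Stage II: debiasing.* Write $\hat p(x,\psi)=\mu(x^\top\Theta_1\psi)$ and $\hat\kappa(\phi)=\mathbb E_{\psi\sim\rho}\dot\mu(\phi^\top\Theta_1\psi)$.

3. Play $N$ duels from $q[\Theta_1]$. For $\phi\in\mathcal C$, set
$$Z_t(\phi)=J\,\mathbf 1\{\phi\in\mathcal A_{j_t}(\psi_t)\}\,c_{j_t,\psi_t}(\phi,x_t)\,\big(y_t-\hat p(x_t,\psi_t)\big),$$
$$\hat B(\phi)=\mathbb E_{\psi\sim\rho}\,\hat p(\phi,\psi)+\frac1N\sum_tZ_t(\phi).$$
4. With $\omega=Jd\log(2|\mathcal C|T)/N$, choose $\hat\phi\in\arg\max_{\phi\in\mathcal C}\big\{\hat B(\phi)-3\sqrt{\omega\hat\kappa(\phi)}\big\}$.
5. Play $(\hat\phi,\hat\phi)$ in all remaining rounds.

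**Theorem 3.1 (Regret of `OD-ETC`).** *There is a universal $C$ such that every instance with at most $K$ arms satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\lesssim_{\log}N+T\sqrt{\frac{\kappa_\star^Bd\ell}{N}}+\frac{T\Lambda}{N}.$$
*This always holds with $\Lambda=Kd^{5/2}$. It also holds with $\Lambda=d^{7/2}$ if $N\ge Cd^4\log T/\kappa_\star$. Consequently,*
$$\mathfrak R_T\lesssim_{\log}(vd\ell)^{1/3}T^{2/3}+\min\Big\{d^{5/4}\sqrt{KT},\ d^{7/4}\sqrt T+d^4/\kappa\Big\}.\tag{4}$$

A different estimator removes the additive terms when the logits are bounded.

**Theorem 3.2 (All horizons).** *For $\kappa>0$, we have $\mathfrak R_T\lesssim_{\log}(d\ell/\kappa)^{1/3}T^{2/3}$.*

### 3.2 Comparison with Prior Works

The table lists the coefficient of $T^{2/3}$, ignoring factors logarithmic in $d$ and $T$. Here $c_\mu$ is the worst-case curvature over a neighborhood of the parameter.

| Method | General | Bounded logits, $K=e^{\Theta(d)}$ |
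|---|---|---|
| Saha et al. (2021) | $K^{1/3}$ | $e^{\Theta(d)}$ |
| Wu et al. (2024), vectorized | $c_\mu^{-1}(d^2\min\{d^2,\log K\})^{1/3}$ | $d$ |
| Lee et al. (2026a) | $\mathrm{GL}_{\min}^{1/3}(\kappa_\star^B)^{2/3}$ | at least $d$ |
| **Ours, upper and lower** | $(\kappa_\star^Bd\ell)^{1/3}$ | $d^{2/3}$ |

The entry "at least $d$" follows from Proposition 3.1 of Lee et al. (2026a). Every duel is a rank-one matrix of Frobenius norm at most $1$, so $\mathrm{GL}_{\min}\gtrsim d^3$. The exponent $d^{2/3}$ in their Appendix L.2 uses the whole operator-norm ball, which duels do not generate. Our optimality claims are minimax over the class defining $\mathfrak R_T$, and do not order the bounds on every instance.

### 3.3 Proof Sketch of Theorem 3.1

Within a layer, all comparisons have about the same estimated variance. By (1), $Z_t(\phi)$ therefore has variance about $Jd\,\kappa^B(\phi)$, which involves neither $d^2$ nor $1/\kappa_\star$.

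For the bias, fix an opponent and a layer. If the pilot's squared Hellinger error is below the curvature of the layer, then all logit errors in the layer are at most $1$, and their linear parts cancel. Otherwise, the errors in probability are themselves of the order of the squared Hellinger error. In both cases the bias is of second order.

Finally, the penalty in line 4 makes the regret depend on the curvature at $\phi_\star$ instead of that at $\hat\phi$. The full proofs of Theorems 3.1 and 3.2 are in Appendices A and B.

## 4 MINIMAX LOWER BOUNDS

**Theorem 4.1 (Leading term).** *Let $m\ge2$ and $s\ge1$ be integers with $ms+2\le d$ and $m^s\le vK$, and let $\kappa\le v/6$. Then*
$$\mathfrak R_T\ge\tfrac1{32}\min\big\{vT,\ (vms^2)^{1/3}T^{2/3}\big\},$$
*even if $\Theta_\star$ is known to have rank two.*

*Proof Sketch.* Good arms can be told apart only by dueling bad arms, as in Saha et al. (2021) and Wu et al. (2024). We give all bad arms the same effective feature, so that the logit matrix has rank two. We then embed $s$ parallel $m$-armed problems (cf. Audibert et al., 2014) at curvature $v$. See Appendix C.

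For $vK\ge2^{d/2}$ and $d\ge4$, taking $m=2$ gives the term $(vd^2)^{1/3}T^{2/3}$ with no logarithmic loss.

**Theorem 4.2 (Cost of flat comparisons).** *There is a universal $C$ such that, if $v\ge C\max\{\kappa,1/K,1/T\}$ and $d\ge C\log^5T$, then*
$$\mathfrak R_T\gtrsim\min\{T,\ \sqrt{KT},\ 1/\kappa\}.$$
*When $\kappa=0$, it suffices that $d\ge8$.*

*Proof Sketch.* One hidden candidate occasionally beats one hidden type of opponent, and all other such duels are almost surely lost. Related hidden-arm instances appear in Dong et al. (2019). To keep $\kappa_\star^B$ small, we also make the duels among candidates nearly deterministic, while keeping their contributions to the Borda scores exactly equal. See Appendix D.

The conditions $v\gtrsim\kappa$ and $v\gtrsim1/K$ are unavoidable, because $\kappa_\star^B\ge\max\{\kappa_\star,1/(4K)\}$.

**Theorem 4.3 (No adaptation).** *For $d\ge6$ and $v\in(0,1/4]$, there is an arm-set of size $O(d/v)$ with the following property. Suppose a policy has expected regret at most $R_0$ whenever $\kappa_\star\ge v/2$ and $\kappa_\star^B\le v$. Then on some instance with $\kappa_\star\ge v/2$, its expected regret is*
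$$R_1\gtrsim T\min\big\{1,\sqrt{d/R_0}\big\}.$$

The proof, in Appendix E, follows the two-sided reasoning behind the Pareto frontier of Lattimore (2015).

**Price of Adaptation.** Achieving $R_0\asymp(vd)^{1/3}T^{2/3}$ forces $R_1\gtrsim v^{-1/6}d^{1/3}T^{2/3}$ for large $T$. This exceeds the unrestricted rate by $v^{-1/6}$. In logistic bandits, by contrast, one policy adapts to the curvature at the best arm (Abeille et al., 2021).

The trade-off is tight on this arm-set. For large $T$ and $(vd)^{1/3}T^{2/3}\le N\le d^{1/3}T^{2/3}$, Theorem 3.1 gives $R_0\lesssim_{\log}N$ and $R_1\lesssim_{\log}T\sqrt{d/N}$.

## 5 APPLICATIONS: MINIMAX RATES

**Corollary 5.1.** *Let $d\ge4$.*

*(a) If $\kappa\le v/6$, $K\ge d/v^2$, and $T$ exceeds a fixed polynomial in $d$, $1/v$ and $\min\{K,1/\kappa\}$, then*
$$\mathfrak R_T\asymp_{\log}(vd\ell)^{1/3}T^{2/3}.$$

*(b) If $v=1/4$, $K\ge4d$ and $\kappa\in(0,1/24]$ is a fixed constant, then for every $T$,*
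$$\mathfrak R_T\asymp_{\log}\min\{T,(d\ell)^{1/3}T^{2/3}\}.$$

*(c) Under the hypotheses of Theorem 4.2, if $d$ is at most a fixed power of $\log T$, then*
$$\mathfrak R_T\asymp_{\log}\min\Big\{T,\ v^{1/3}T^{2/3}+\min\{\sqrt{KT},1/\kappa\}\Big\}.$$

*Proof.* For (a) and (b), apply Theorem 4.1 with
$$s=\min\Big\{\Big\lfloor\frac{d-2}2\Big\rfloor,\Big\lfloor\frac{\log(vK)}{\log d}\Big\rfloor\Big\},\qquad m=\Big\lfloor\frac{d-2}s\Big\rfloor.$$
Then $ms^2\gtrsim\max\{d,\,d\ell/\log d\}$. The upper bounds are (4) and Theorem 3.2.

For (c), the upper bound follows from (4) and the weighted AM–GM inequality $\sqrt T\le v^{1/3}T^{2/3}+1/v$, since $1/v\le1/\kappa$. For the lower bound, combine Theorem 4.2 with Theorem 4.1 at $(m,s)=(2,1)$. The latter gives $v^{1/3}T^{2/3}$ if $T\ge v^{-2}$. Otherwise $v^{1/3}T^{2/3}\le\min\{\sqrt T,1/v\}$, which the former covers. ∎

## 6 CONCLUSION

The leading term of the minimax Borda regret depends on $d$, $\log K$ and the curvature at the winner. It does not depend on the rank or the worst-case curvature. We have not determined the logarithmic factors or the powers of $d$ in the additive term. Our pilot searches a finite net, and we make no claim of computational efficiency.

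## References

- M. Abeille, L. Faury, C. Calauzènes. Instance-wise minimax-optimal algorithms for logistic bandits. AISTATS, 2021.
- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Math. Oper. Res.*, 2014.
- P. Bickel, C. Klaassen, Y. Ritov, J. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. 1993.
- N. Cesa-Bianchi, S. Shalev-Shwartz, O. Shamir. Online learning of noisy data. *IEEE Trans. Inf. Theory*, 2011.
- S. Dong, T. Ma, B. Van Roy. On the performance of Thompson sampling on logistic bandits. COLT, 2019.
- D. Frauen, A. Deviyani, M. van der Schaar, S. Feuerriegel. Nonparametric LLM evaluation from preference data. arXiv:2601.21816, 2026.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- K.-S. Jun, L. Jain, B. Mason, H. Nassif. Improved confidence bounds for the linear logistic model and applications to bandits. ICML, 2021.
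- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- J. Lee, K. Jang, K.-S. Jun, M. Vojnović, S.-Y. Yun. GL-LowPopArt: A nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. AISTATS, 2026a. arXiv:2506.03074.
- J. Lee, M. Hong, K.-S. Jun, C. Yun, S.-Y. Yun. Provably efficient regularized online RLHF with generalized bilinear preferences. arXiv:2602.23116, 2026b.
- J. Li, D. Simchi-Levi, W. W. Sun. LLM evaluation as tensor completion: Low rank structure and semiparametric efficiency. arXiv:2604.05460, 2026.
- A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. COLT, 2009.
- A. Saha, T. Koren, Y. Mansour. Adversarial dueling bandits. ICML, 2021.
- Y. Wu, T. Jin, Q. Di, H. Lou, F. Farnoud, Q. Gu. Borda regret minimization for generalized linear dueling bandits. ICML, 2024.
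- Y. Zhang, G. Zhang, Y. Wu, K. Xu, Q. Gu. Beyond Bradley–Terry models: A general preference model for language model alignment. ICML, 2025.

## A PROOF OF THEOREM 3.1 – REGRET OF `OD-ETC`

### A.1 Controlling the Link Function

For logits $z,z'$, write $p=\mu(z)$ and $w=\dot\mu(z)$, define $p',w'$ likewise, and let $\Delta=z-z'$. Put
$$g=\Big(\int_{z'}^z\sqrt{\dot\mu}\Big)^2,\qquad h=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2.$$
Both are symmetric in $z$ and $z'$.

**Lemma A.1.**

*(a) $g\le5h$, $\ |p-p'|\le w'/2+g$, $\ (p-p')^2\le g/4$, and $w\le2w'+g/2$.*

*(b) $w'\min\{1,\Delta^2\}\le2g$.*

*(c) If $|\Delta|\le1$, then $g\le ew'\Delta^2$ and $|p-p'-w'\Delta|\le2g$.*

*Proof.* Write $\mu(z)=\sin^2\alpha$ with $\alpha\in(0,\pi/2)$. Then $\sqrt{\dot\mu}=\frac12\sin2\alpha$ and $\sqrt{\dot\mu}\,dz=2\,d\alpha$. Hence $g=4(\alpha-\alpha')^2$ and $h=4\sin^2\frac{\alpha-\alpha'}2\ge2g/\pi^2$.

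Since $\sqrt{\dot\mu}$ is $1$-Lipschitz in $\alpha$, it is at most $\min\{\frac12,\sqrt{w'}+\frac12\sqrt g\}$ between $z$ and $z'$. Also $|p-p'|\le\sqrt g\,\max\sqrt{\dot\mu}$ over that interval. These facts give (a).

Next, $e^{-|t|}\le\dot\mu(z'+t)/w'\le e^{|t|}$. So $\sqrt g\ge2\sqrt{w'}(1-e^{-|\Delta|/2})\ge0.78\sqrt{w'}\min\{1,|\Delta|\}$, which gives (b). For $|\Delta|\le1$, the same bounds give $g\le ew'\Delta^2$ and
$$|p-p'-w'\Delta|\le w'(e^{|\Delta|}-1-|\Delta|)\le w'\Delta^2\le2g.\qquad∎$$

### A.2 Error of Stage I

Let $g_\Theta(x,\psi)$ be the value of $g$ at the logits $x^\top\Theta_\star\psi$ and $x^\top\Theta\psi$.

**Lemma A.2.** *There is a universal $C_0$ such that, with probability at least $1-2/T$, the output $\hat\Theta$ of $\mathrm{Pilot}(q)$ satisfies $\mathbb E_qg_{\hat\Theta}\le\eta:=C_0d^2\log T/N$.*

*Proof.* A class of $[0,1]$-valued functions of pseudo-dimension $D$ has $L_1(q)$ packing number at most $e(D+1)(2e/\varepsilon)^D$ at scale $\varepsilon$ (Haussler, 1995, Corollary 3). Our class is a monotone image of a vector space of dimension at most $d^2$. So $D\le d^2$ and $\log|\mathcal N|\lesssim d^2\log T$.

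Choose $\Theta'\in\mathcal N$ within $T^{-2}$ of $\Theta_\star$. The laws of the $N$ duels under the two matrices are within $1/T$ in total variation. Under $\Theta'$, Markov's inequality for the square root of the likelihood ratio gives, for each $\Theta\in\mathcal N$,
$$\mathbb P(\hat\Theta=\Theta)\le\big(1-\tfrac12\mathbb E_qh(\Theta,\Theta')\big)^N.$$
By a union bound, $\mathbb E_qh(\hat\Theta,\Theta')\le2\log(|\mathcal N|T)/N$ with probability at least $1-1/T$.

Finally, $\sqrt{\mathbb E_qh}$ obeys the triangle inequality, $\mathbb E_qh(\Theta',\Theta_\star)\le2T^{-2}$, and $g\le5h$. ∎

Define $G(\psi)=\max_{x\in\mathcal A}g_{\Theta_1}(x,\psi)$ and $\gamma=\mathbb E_{\psi\sim\rho}G(\psi)$.

**Lemma A.3.** *With probability at least $1-4/T$, we have $\gamma\le4K\eta$. On the same event, if $\kappa_\star\ge32d^2\eta$, then $\gamma\lesssim dJ\eta+1/T$.*

*Proof.* Work on the event that Lemma A.2 holds for both pilots. The first claim follows from $q_1\ge\frac14\rho\otimes\rho$, by bounding the maximum over $x$ by the sum.

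For the second claim, fix $i\in\{0,1\}$. Let $\Delta(x,\psi)=x^\top(\Theta_\star-\Theta_i)\psi$ and $\bar\Delta=\max|\Delta|$. Applying (2) in each argument gives $\bar\Delta^2\le d^2\,\mathbb E\Delta^2$, where the expectation is under $\pi_G\otimes\pi_G$. Since $\min\{1,\Delta^2\}\ge\Delta^2/\max\{1,\bar\Delta^2\}$, Lemma A.1(b) yields
$$\min\{1,\bar\Delta^2\}\le d^2\,\mathbb E\min\{1,\Delta^2\}\le\frac{2d^2}{\kappa_\star}\,\mathbb Eg_{\Theta_i}\le\frac{8d^2\eta}{\kappa_\star}\le\frac14.$$
So the logits of both pilots are everywhere within $1/2$ of the truth. With $u=(\Theta_\star-\Theta_1)\psi$, Lemma A.1(b,c) then gives
$$g_{\Theta_1}(x,\psi)\asymp\dot\mu(x^\top\Theta_0\psi)\langle x,u\rangle^2.$$
On the layer $\mathcal A_j(\psi)$ of $\Theta_0$, the right side is $\asymp2^j\langle b_x,u\rangle^2$. By (2), it is therefore $\lesssim d\,\mathbb E_{x'\sim\pi_{j,\psi}}g_{\Theta_1}(x',\psi)$. Outside all layers it is $\lesssim1/T$.

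Summing over $j$, averaging over $\psi$, and using $q_1\ge\frac12q[\Theta_0]$ proves the claim. ∎

### A.3 Error of Stage II

Condition on Stage I. Hats refer to $\Theta_1$, and we omit the argument $\psi$ when it is fixed.

**Bias.** Fix $\phi$. The bias of $\hat B(\phi)$ is $\mathbb E_{\psi\sim\rho}\,\beta(\psi)$, where for $\phi\in\mathcal A_j(\psi)$,
$$\beta(\psi)=\mathbb E_{x\sim\pi_{j,\psi}}\big[c(\phi,x)(p_x-\hat p_x)\big]-(p_\phi-\hat p_\phi).$$
Let $\Delta_x=x^\top(\Theta_\star-\Theta_1)\psi$. By (1), $\mathbb E[c(\phi,x)\hat w_x\Delta_x]=\hat w_\phi\Delta_\phi$ and $\mathbb E|c(\phi,x)|\le\sqrt d$. There are three cases.

- *$G(\psi)\le2^{-j-2}$.* Every $x$ in the layer has $\hat w_x>2G$, so $|\Delta_x|<1$ by Lemma A.1(b). By Lemma A.1(c), $p_x-\hat p_x$ is within $2G$ of $\hat w_x\Delta_x$. The linear terms cancel, so $|\beta|\le2(\sqrt d+1)G$.
- *$G(\psi)>2^{-j-2}$.* Every $x$ in the layer has $\hat w_x<4G$, so $|p_x-\hat p_x|\le3G$ by Lemma A.1(a). Hence $|\beta|\le3(\sqrt d+1)G$.
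- *$\phi$ is in no layer.* Then $\beta=\hat p_\phi-p_\phi$ and $\hat w_\phi\le1/T$, so $|\beta|\le G+1/T$.

The bias is thus at most $6\sqrt d\,\gamma+1/T$ in absolute value.

**Variance.** For $x$ in the same layer as $\phi$, Lemma A.1(a) gives
$$\mathbb E[(y-\hat p_x)^2\mid x,\psi]=w_x+(p_x-\hat p_x)^2\le2\hat w_x+G\le4\hat w_\phi+G.$$
By (1), $\mathbb EZ_t(\phi)^2\le Jd(4\hat\kappa(\phi)+\gamma)$ and $|Z_t(\phi)|\le Jd$.

By Bernstein's inequality and a union bound, with probability at least $1-1/T$, every $\hat B(\phi)$ with $\phi\in\mathcal C$ is within $\sqrt{2\omega(4\hat\kappa(\phi)+\gamma)}+\frac43\omega$ of its mean. Adding the bias,
$$|\hat B(\phi)-B(\phi)|\le3\sqrt{\omega\hat\kappa(\phi)}+\xi,\qquad \xi:=7\sqrt d\,\gamma+2\omega+1/T.$$

**Conclusion.** If $|\mathcal A|>T$, the bound with $\Lambda=Kd^{5/2}$ is trivial, and the condition for $\Lambda=d^{7/2}$ implies $\kappa_\star\ge1/T$. So we may use (3). By the choice of $\hat\phi$,
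$$B(\hat\phi)\ge B(\phi^\circ)-6\sqrt{\omega\hat\kappa(\phi^\circ)}-2\xi.$$
Lemma A.1(a) and (3) give $\hat\kappa(\phi^\circ)\le2e\kappa_\star^B+\gamma/2$. Hence
$$B(\phi_\star)-B(\hat\phi)\lesssim\sqrt{\omega\kappa_\star^B}+\sqrt d\,\gamma+\omega+1/T.$$
Now $\omega\lesssim_{\log}d\ell/N\le\Lambda/N$, and $\sqrt d\,\gamma\lesssim_{\log}\Lambda/N$ by Lemma A.3. Exploration costs at most $3N$, and the failure events cost at most $5$ in expectation. This proves the first claim.

For (4), take $N$ to be the right side of (4) times $C\log T$, rounded up. If this exceeds $T/3$, then (4) is trivial. ∎

## B PROOF OF THEOREM 3.2 – ALL HORIZONS

We may assume $d/\kappa\le T$, since the bound is otherwise trivial. In particular (3) holds. For a fixed opponent $\psi$, we build a bounded, nearly unbiased estimate of $\mu(z_\phi)$, where $z_\phi=\phi^\top\Theta_\star\psi$. The same duels serve every $\phi$.

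**Estimating the logit.** Draw $x\sim\pi_G$ and play $(x,\psi)$ exactly $m=\lceil6\kappa^{-1}\log T\rceil$ times. Set
$$Y=\sum_{k=1}^m\frac1k\Big(\prod_{i\le k}y_i-\prod_{i\le k}(1-y_i)\Big).$$
We have $\sum_{k\ge1}(p^k-(1-p)^k)/k=\log\frac p{1-p}$, and both $p$ and $1-p$ are at most $1-\kappa$. So $|\mathbb E[Y\mid x]-z_x|\le T^{-5}$. Also $|Y|\lesssim\log T$.

By (1), $c_G(\phi,x)Y$ has mean within $T^{-4}$ of $z_\phi$, second moment $\lesssim d\log^2T$, and absolute value $\lesssim d\log T$. Let $U$ be the average of $O(d\log^3T)$ independent copies. With a large enough constant, Bernstein's inequality gives $\mathbb P(|U-z_\phi|>\frac12)\le T^{-4}$.

**Estimating the probability.** We estimate powers by products of independent copies, as in Cesa-Bianchi et al. (2011). Take independent copies $U_0,\dots,U_I$ of $U$, with $I=\lceil3\log T\rceil$. With $\mathrm{clip}$ denoting projection onto $[-1,1]$, let
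$$V(\phi)=\sum_{k=0}^I\frac{\mu^{(k)}(U_0)}{k!}\prod_{i=1}^k\mathrm{clip}(U_i-U_0).$$
On the strip $|\mathrm{Im}\,\zeta|\le\pi/2$, the function $\mu$ is analytic and $|\mu|\le1$. Cauchy's estimate gives $|\mu^{(k)}|/k!\le(2/\pi)^k$ on $\mathbb R$, so $|V|\le3$.

Given $U_0$ with $|U_0-z_\phi|\le\frac12$, the clipped factors are independent. Clipping acts with probability at most $T^{-4}$, and $|U_i|\lesssim T\log T$, so each factor has mean $z_\phi-U_0+O(T^{-2})$. The Taylor tail is at most $\sum_{k>I}\pi^{-k}\le T^{-3}$. Therefore $|\mathbb EV(\phi)-\mu(z_\phi)|\lesssim T^{-2}$.

**Averaging over opponents.** One opponent costs $\lesssim_{\log}d/\kappa$ duels. Average $V(\phi)$ over $n$ independent opponents from $\rho$, and commit to a maximizer over $\mathcal C$. Hoeffding's inequality and (3) give expected regret
$$\lesssim_{\log}nd/\kappa+T\sqrt{\ell/n}.$$
Take $n=\lceil(T\kappa\sqrt\ell/d)^{2/3}\rceil$. If the exploration does not fit in $T$ rounds, the claimed bound is trivial. ∎

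## C PROOF OF THEOREM 4.1 – LEADING TERM

We use two conventions in all constructions. First, features may be scaled into the unit ball by rescaling $\Theta_\star$. Second, repeated features are made distinct using one extra *tag* coordinate in the kernel of $\Theta_\star$.

**Instances.** Take orthonormal vectors $e_0$ and $e_{i,k}$, for $i\in[s]$ and $k\in[m]$. The good arms are $\phi_a=\frac1s\sum_ie_{i,a_i}$, for $a\in[m]^s$. The other $K-m^s$ arms are bad and have feature $e_0$. The good arms have mass $\alpha=m^s/K\le v$.

Choose $z_0>0$ with $\dot\mu(z_0)=v/2$, so that $\mu(z_0)\ge0.85$. Let $\lambda=\min\{1,(ms^2/(v^2T))^{1/3}\}$. For $\theta\in\{0,\dots,m\}^s$, put
$$\Theta_\theta=\zeta e_0^\top-e_0\zeta^\top,\qquad \zeta=z_0\sum_{i,k}e_{i,k}+\lambda\sum_{i:\theta_i\ne0}e_{i,\theta_i}.$$
This matrix has rank two. Arm $\phi_a$ has logit $z_0+\lambda f_\theta(a)$ against every bad arm, where $f_\theta(a)=\frac1s|\{i:a_i=\theta_i\}|$. Logits within each group are $0$.

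Good arms have score at least $\frac12+\frac34(0.35)>\frac34$, and bad arms have score at most $\frac12$. So a duel involving a bad arm costs at least $1/8$. Moreover, $\kappa_\star\ge v/(2e)\ge\kappa$ and $\kappa_\star^B\le\alpha/4+v/2\le v$, so all these instances are in the class.

For $\theta\in[m]^s$, the gap of $\phi_a$ is at least $\frac34\cdot\frac v6\lambda(1-f_\theta(a))=\frac{v\lambda}8(1-f_\theta(a))$. The gap of a bad arm is at least $v\lambda/8$.

**Information.** Let $R$ be the largest expected regret of a policy over these instances. Let $N_{ik}$ count the duels between a bad arm and a good arm with $a_i=k$. Let $F_{ik}$ be the fraction of the $2T$ pulls that are good arms with $a_i=k$. Then $\sum_kF_{ik}\le1$, and $\sum_k\mathbb E_\theta N_{ik}\le8R$ for every $\theta$.

Fix $i$ and the other coordinates of $\theta$. Write $\mathbb E_k$ for the expectation when $\theta_i=k$. The instances $\theta_i=0$ and $\theta_i=k$ differ only on duels counted by $N_{ik}$. Each such duel has KL divergence at most $\frac12\cdot\frac v2(\lambda/s)^2$. The chain rule, Pinsker's inequality and Jensen's inequality give
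$$\frac1m\sum_{k=1}^m\mathbb E_kF_{ik}\le\frac1m+\frac1m\sum_{k=1}^m\sqrt{\frac{v\lambda^2}{8s^2}\,\mathbb E_0N_{ik}}\le\frac12+\sqrt{\frac{v\lambda^2R}{ms^2}}.$$

Put $R^*=v\lambda T=\min\{vT,(vms^2)^{1/3}T^{2/3}\}$. The choice of $\lambda$ ensures $v\lambda^2/(ms^2)\le1/R^*$. The regret under $\theta\in[m]^s$ is at least $\frac{R^*}8\big(1-\frac1s\sum_iF_{i,\theta_i}\big)$. Averaging over $\theta$ yields
$$\frac R{R^*}\ge\frac18\Big(\frac12-\sqrt{\frac R{R^*}}\Big),$$
which forces $R\ge R^*/32$. ∎

## D PROOF OF THEOREM 4.2 – COST OF FLAT COMPARISONS

Take $C\ge200$. Replacing $K$ by $\min\{K,T\}$ and $\kappa$ by $\max\{\kappa,1/T\}$ shrinks the class and leaves the claimed bound unchanged. So assume $800\le K\le T$ and $1/T\le\kappa\le1/800$.

**Parameters.** Let $S=\log\frac1{6\kappa}$. Let $n$ be the largest power of two not exceeding $K/4$. Let $u\ge2$ be the largest power of two not exceeding $\min\{\sqrt{T/n},1/(100\kappa)\}$.

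- If $u\le n$, set $m=u$ and $p=\mu(S)$.
- If $u>n$, set $m=n$ and $p=n/u$.

In both cases $z_p:=\mu^{-1}(p)\in[-S,S]$ and $0.99/u\le p/m\le1/u$.

**Two gadgets.** By Hoeffding's inequality applied to random sign vectors, there are unit vectors $f_0,\dots,f_{n-1}$ in dimension $O(S^2\log n)$ with $|\langle f_i,f_j\rangle|\le1/(2S)$ for $i\ne j$.

We also need an odd function $\tau$ on $\mathbb Z_n$ with $\big||\tau(i)|-S\big|\le1$ for $i\notin\{0,n/2\}$. The discrete square wave has the expansion
$$\mathrm{sign}\sin\frac{2\pi i}n=\sum_{k\text{ odd},\ k<n/2}c_k\sin\frac{2\pi ki}n,\qquad c_k=\frac4n\cot\frac{\pi k}n\le\frac4{\pi k}.$$
So $A:=\sum_kc_k\lesssim\log n$. Following Maurey's sampling argument, draw $k_1,\dots,k_r$ independently with probabilities $c_k/A$, and put
$$\tau(i)=\frac{SA}r\sum_{j=1}^r\sin\frac{2\pi k_ji}n.$$
By Hoeffding's inequality and a union bound, some draw works with $r=O(S^2\log^3n)$. The function $\tau(a'-a'')$ is a skew-symmetric bilinear form in the $2r$ features $(\cos,\sin)(2\pi k_ja'/n)$.

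**Instances.** There are $n$ *contenders* indexed by $\mathbb Z_n$, $n$ *opponents* split equally into types $k'\in\mathbb Z_m$, and $2n$ *fillers*. For a hidden pair $(a,k)\in\mathbb Z_n\times\mathbb Z_m$, the logits are as follows.

| Duel | Logit |
|---|---|
| contender $a'$ against contender $a''$ | $\tau(a'-a'')$ |
| contender against filler; filler against opponent | $S$ |
| contender $a'$ against opponent of type $k'$ | $-S+(S+z_p)\langle f_{a'},f_a\rangle\langle f_{k'},f_k\rangle$ |
| two opponents, or two fillers | $0$ |

Give each group its own block of coordinates. Each block contains a constant, and the contender and opponent blocks also contain the features above. The table then comes from a skew-symmetric matrix in dimension $O(\log^5T)$, and the arm-set does not depend on $(a,k)$.

Call a contender–opponent duel a *probe*. The contender wins the probe $(a,k)$ with probability $p$. It wins any other probe with probability at most $e^{1-S}\le17\kappa\le0.17/u$.

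Since $\tau$ is odd, every contender has average win probability exactly $1/2$ against the contenders. Hence $B(a)-B(a')\ge\frac14(0.99-0.17)/u\ge1/(5u)$ for $a'\ne a$.

Also $B(a)\ge\frac58-3\kappa$. Opponents have score at most $\frac38+3\kappa$, and fillers at most $\frac12+2\kappa$. So every arm other than $a$ has gap at least $1/(5u)$, and every probe costs at least $1/20$.

All logits are at most $S+1$ in absolute value, so $\kappa_\star\ge\dot\mu(S+1)\ge\kappa$. The winner has curvature at most $17\kappa$ against all but three arms: itself, contender $a+n/2$, and (if $u>n$) the single opponent of type $k$. Thus $\kappa_\star^B\le17\kappa+3/(16n)\le v$.

**Coupling.** Draw $(a,k)$ uniformly. Define a *reference run* of the policy in which every probe is won by the opponent. Other duels do not depend on $(a,k)$, so this run is independent of $(a,k)$. Couple it with the true run so that the two agree until a contender first wins a probe.

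Let $M=\lfloor\frac18\min\{nu,1/(17\kappa)\}\rfloor\ge1$. The probability that the runs separate during the first $M$ probes is at most
$$M\Big(17\kappa+\frac p{nm}\Big)\le\frac14.$$
At most one contender receives more than $T$ of the $2T$ pulls in the reference run. It equals $a$ with probability at most $1/n$.

With probability at least $1/2$, neither event occurs. Then either the true run makes at least $M$ probes, or it equals the reference run and makes at least $T$ pulls of arms other than $a$. So the expected regret is at least
$$\frac12\min\Big\{\frac M{20},\frac T{10u}\Big\}\gtrsim\min\{\sqrt{KT},1/\kappa\}.$$

**The case $\kappa=0$.** Keep the parameters obtained with $\kappa=1/T$. For a large $L$, use $\tau(i)=L\sin(2\pi i/n)$ and the probe logit
$$z_p-L\Big(2-\cos\frac{2\pi(a'-a)}n-\cos\frac{2\pi(k'-k)}m\Big).$$
This needs three coordinates for contenders, three for opponents, one for fillers and one tag. For large $L$, every bound above remains valid except $\kappa_\star\ge1/T$, which is no longer required. ∎

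## E PROOF OF THEOREM 4.3 – NO ADAPTATION

**Instances.** Let $m=d-4$ and $n=\lceil d/v\rceil$. There are $m$ good arms $e_1,\dots,e_m$ and one *safe* arm $e_{m+1}$. There are also $3n$ bad arms with feature $e_+$ and $n$ bad arms with feature $e_-$. The good and safe arms together have mass $\alpha\le v/4\le1/16$. Logits among them are $0$, as are logits among bad arms.

With $z_0$ as in Appendix C, the safe arm has logit $z_0$ against $e_+$ and $-z_0$ against $e_-$. Its average win probability against bad arms is $\bar p=\frac14+\frac12\mu(z_0)\in[0.67,0.75]$.

Let $\varepsilon=\frac1{60}\min\{1,\sqrt{m/R_0}\}$. In instance $0$, every good arm beats every bad arm with probability $\bar p-\varepsilon$. Instance $k\in[m]$ raises this probability to $\bar p+\varepsilon$ for arm $k$. Both probabilities have Bernoulli variance at least $1/6$, so all instances have $\kappa_\star=v/2$.

**Information.** In instance $0$ the safe arm is the winner, and $\kappa_\star^B\le\alpha/4+v/2\le v$. The policy therefore has expected regret at most $R_0$ there. Bad arms have gap at least $\frac{15}{16}(0.17)-\frac1{32}>\frac18$. If $N_k$ counts the duels between arm $k$ and bad arms, it follows that $\sum_k\mathbb E_0N_k\le16R_0$.

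Each such duel has KL divergence at most $6(2\varepsilon)^2$ between instances $0$ and $k$, and no other duel differs. Let $F_k$ be the fraction of pulls of arm $k$. As in Appendix C,
$$\frac1m\sum_k\mathbb E_kF_k\le\frac1m+\sqrt{\frac{192\,\varepsilon^2R_0}m}\le\frac34.$$
In instance $k$, every other arm has gap at least $(1-\alpha)\varepsilon\ge\varepsilon/2$. So for some $k$ the expected regret is at least $\varepsilon T/8\gtrsim T\min\{1,\sqrt{d/R_0}\}$. ∎
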